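\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\title{\bf A Short Proof of Consistency for Distributionally Robust\\
Multistage Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the consistency theorem of Huang,
Zhou, and Guan for data-driven distributionally robust multistage stochastic
linear programs. We write the nested model as a linear program with an uncertain
cost vector and fix one improving direction for each pattern of tight
constraints. There are finitely many such directions, so with enough data they
all improve the worst-case objective too. The argument needs no auxiliary
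empirical problem, subsequence, duality, or error bound for polyhedra. Under the
original assumptions it also proves more than convergence: almost surely, every
robust optimal policy is eventually an exact optimal policy of the true problem.
A small hydrothermal scheduling example shows that the reverse inclusion can
fail.

\medskip
\noindent\emph{Key words:} multistage stochastic optimization; distributional
robustness; consistency; improving directions
\end{abstract}

\section{Introduction}\label{sec:intro}

A multistage stochastic program (MSP) describes decisions that alternate with
observations of random data, as in the operation of a hydrothermal power system
\cite{PP}. Its objective is an expectation under a distribution that must
usually be estimated; see \cite{SDR} for the general theory. A distributionally
robust model guards against the estimation error by taking the worst case over
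an ambiguity set around the empirical distribution. Building on the two-stage
model of \cite{JG}, Huang, Zhou, and Guan \cite{HZG} studied a risk-averse
multistage stochastic program (RMSP) with an $L_\infty$ ambiguity set at each
stage. Their main theorem \cite[Theorem~1]{HZG} states that its optimal value
and optimal solutions converge to those of the true MSP as the samples grow.

Two kinds of arguments are used for results of this type. The first passes to
the limit in the objective and then in the minimizers. The proof in \cite{HZG}
treats the empirical MSP by two subsequence arguments, bounds the lower and upper
limits of the robust value separately, and refers back to the subsequence method
for the robust solutions. The shortest version of this route that we know has two
steps. One first bounds the error uniformly by a recursion over the stages, as
Zhang and Sun \cite[Theorem~5]{ZS} do when comparing Wasserstein and empirical
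models. One then applies the compactness theorem for minimizers of uniformly
convergent functions \cite[Section~5.1]{SDR}. Convergence of values on general
state spaces is treated by Ramani \cite{Ramani}.

The second kind uses finiteness to obtain exact optimality. Mangasarian and Meyer
\cite{MM} showed that suitable small perturbations of the objective of a linear
program create no new solutions, a phenomenon now usually explained through weak
sharp minima \cite{BF}. Shapiro and Homem-de-Mello \cite{SH} proved eventual
exactness of sample average approximations of convex piecewise linear programs
with finite support, by checking finitely many directional derivatives. Ramani
and Ghate \cite{RG} proved eventual exactness for data-driven robust Markov
decision processes with finitely many states and actions. Related statements for
finite decision sets appear in \cite[Appendix~D]{ABRW}.

Our contribution is a direct argument of the second kind that makes the passage
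to the limit in the minimizers unnecessary. RMSP has a continuum of policies, but
only finitely many patterns of tight constraints, and one direction improves all
suboptimal policies with a given pattern. Compared with the two-step route, the
error recursion is replaced by a comparison of two products of probabilities, and
the compactness theorem by one step along such a direction. That step already
gives exact optimality, which the two-step route does not. The only limit theorem
we use is the strong law of large numbers. The underlying ideas are not ours.
Testing finitely many directions is the idea of \cite{SH}, the work closest to
our proof, and finite test sets for linear programs go back at least to Graver
\cite{Graver}. The reformulation below is the usual rectangularity argument
\cite{Iyengar,RS}. We prove everything we need and invoke no result from these
papers or from \cite{HZG}.

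Section~\ref{sec:model} states the model and contains the whole proof.
Section~\ref{sec:finite} reads a finite-sample guarantee off that proof,
Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion}
concludes.

\section{Distributionally Robust Multistage Program}\label{sec:model}

We first recall the setting of \cite{HZG}, then restate it on the scenario tree
and prove consistency.

The random parameters $\xi_2,\dots,\xi_T$ are independent, and $\xi_t$ takes the
values $\xi_t^1,\dots,\xi_t^R$ with true probabilities
$p_t=(p_t^1,\dots,p_t^R)$, some of which may be zero. Let $\hat p_t$ be the
empirical distribution of the first $N_t$ terms of an i.i.d.\ sequence drawn from
$p_t$. The ambiguity set at stage $t$ is
\begin{equation}\label{eq:ambiguity}
\D^t=\Big\{f\ge 0:\ \sum_{r=1}^R f^r=1,\ \ \|f-\hat p_t\|_\infty\le d_t\Big\}.
\end{equation}
The tolerance $d_t\ge0$ may depend on the data, and $d_t\to0$ almost surely as
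$N_t\to\infty$. This limit is listed in \cite[Theorem~1]{HZG}, but it is a
requirement on the rule for choosing $d_t$, and the proof there also takes it as
given. The rule in the experiments of \cite{HZG} satisfies
$d_t\le 1/\sqrt{N_t}$.

With $(c_t,A_t,B_t,b_t)$ determined by $\xi_t$, and $c_t$ a row vector, RMSP is
\begin{equation}\label{eq:nested}
\hat z=\min_{A_1x_1\ge b_1}c_1x_1+\max_{f_2\in\D^2}\E_{f_2}\Big[
\min_{A_2x_2\ge b_2-B_2x_1}c_2x_2+\cdots+\max_{f_T\in\D^T}\E_{f_T}\big[
\min_{A_Tx_T\ge b_T-B_Tx_{T-1}}c_Tx_T\big]\Big].
\end{equation}
The true MSP is \eqref{eq:nested} with $\{p_t\}$ in place of each $\D^t$, and we
call its value $z$.

\subsection{Scenario-Tree Reformulation}

A node at stage $t$ is a history $v=(r_2,\dots,r_t)$ of outcomes, the root being
the empty history. It carries data $(c_v,A_v,B_v,b_v)$. We write $v^-$ for its
parent and $vr$, $r=1,\dots,R$, for its children. A policy $x=(x_v)_v$ is
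feasible if $A_vx_v\ge b_v-B_vx_{v^-}$ at every node, with no $B$ term at the
root. Stacking these inequalities gives the feasible set
\[
X=\{x:\ Ax\ge b\},
\]
which does not depend on the samples. We use the following part of
\cite[Assumption~1]{HZG}.

\begin{assump}\label{assump}
The set $X$ is nonempty and compact. Recourse is relatively complete: decisions
that are feasible along a path from the root to a node extend to a policy in $X$.
\end{assump}

For any vector $x=(x_v)_v$, feasible or not, the worst-case cost from a stage-$t$
node onward is
\begin{equation}\label{eq:recursion}
\hat h_v(x)=c_vx_v+\max_{f\in\D^{t+1}}\sum_{r=1}^R f^r\,\hat h_{vr}(x),
\end{equation}
where the maximum is absent if $t=T$. Let $\hat h$ be this function at the root.
As in \cite{HZG}, the set $\hat U$ of robust optimal solutions consists of the
minimizers of $\hat h$ over $X$. The corresponding set for the true MSP is $U$.
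(In \cite{HZG}, $z,U,\hat z,\hat U$ are written $z(0)$, $U(0)$,
$\hat z(d_2,\dots,d_T)$, $\hat U(d_2,\dots,d_T)$.)

Choosing a distribution $f_v\in\D^{t+1}$ at every node $v$ of every stage $t<T$
determines node probabilities and a cost vector,
\[
q_{\rm root}=1,\qquad q_{vr}=q_vf_v^r,\qquad g=(q_vc_v)_v .
\]
Let $G$ be the compact set of all row vectors $g$ obtained in this way. Let $q^*$
and $g^*$ be obtained from the true distributions $f_v=p_{t+1}$.

\begin{proposition}\label{prop:tree}
We have $\hat h(x)=\max_{g\in G}gx$ for every vector $x$. Under
Assumption~\ref{assump}, $\hat z=\min_{x\in X}\hat h(x)$. Likewise, the true MSP
is the linear program $z=\min_{x\in X}g^*x$.
\end{proposition}

\begin{proof}
Replacing each maximum in \eqref{eq:recursion} by the value at $f_v$ and
expanding gives $gx$. The weights are nonnegative, so $gx\le\hat h(x)$, with
equality when each $f_v$ is a maximizer.

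The second claim is the principle of optimality. By backward induction,
minimizing $\hat h_v$ over the subtree at $v$, given feasible earlier decisions,
gives the part of \eqref{eq:nested} that starts at $v$. This is clear at a leaf.
At any other node, fix a feasible $x_v$. The subtrees of the children then have
separate variables and constraints, and their feasible sets are nonempty and
compact by Assumption~\ref{assump}. Since \eqref{eq:recursion} is nondecreasing in
each of the continuous functions $\hat h_{vr}$, we may minimize these separately.
Minimizing over $x_v$ completes the induction. The same proof with $\{p_t\}$ in
place of $\D^t$ gives the last claim.
\end{proof}

\subsection{Convergence Analysis}

Let $N=\min_tN_t$; the sample sizes may grow at unrelated rates. We write
$\|\cdot\|$ for the Euclidean norm, and we put
\[
\delta=\max_{2\le t\le T}\ \max_{f\in\D^t}\|f-p_t\|_\infty,
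\qquad K=(T-1)\,\|(c_v)_v\|.
\]
The sets $U$ and $\hat U$ are nonempty because $X$ is compact.

\begin{thm}\label{thm:main}
Under Assumption~\ref{assump}, almost surely, $\hat p_t\to p_t$ for every $t$,
$\delta\to0$, and $\hat z\to z$ as $N\to\infty$. Moreover, almost surely,
$\hat U\subseteq U$ for all sufficiently large $N$. In particular,
\[
\lim_{N_2,\dots,N_T\to\infty}\ \sup_{x\in\hat U}\operatorname{dist}(x,U)=0 .
\]
\end{thm}

\begin{proof}
By the strong law of large numbers, almost surely $\hat p_t\to p_t$ for every
$t$, and hence $\delta\le\max_t(d_t+\|\hat p_t-p_t\|_\infty)\to0$. Each $q_v$ is
a product of at most $T-1$ numbers in $[0,1]$, each within $\delta$ of the
corresponding factor of $q_v^*$. Thus $|q_v-q_v^*|\le(T-1)\delta$, so
$\|g-g^*\|\le K\delta$ for all $g\in G$, and
\begin{equation}\label{eq:close}
|\hat h(y)-g^*y|\le K\delta\,\|y\|\qquad\text{for every vector }y.
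\end{equation}
It follows that $|\hat z-z|\le K\delta\max_{x\in X}\|x\|\to0$.

Next, for a (possibly empty) set $I$ of rows of $A$, let $A_I$ be the submatrix
that they form. Whenever the system
\begin{equation}\label{eq:direction}
A_Iy\ge0,\qquad g^*y<0
\end{equation}
is solvable, fix one solution $y_I$. These finitely many vectors do not depend on
the samples. By \eqref{eq:close}, they all satisfy $\hat h(y_I)<0$ once $N$ is
large enough.

For such $N$, take any $x\in X\setminus U$ and let $I$ be the set of rows of
$Ax\ge b$ that are tight at $x$. For $u\in U$, the vector $u-x$ solves
\eqref{eq:direction}, so $y_I$ is defined. For small $\lambda>0$ we have
$x+\lambda y_I\in X$, because $A_Iy_I\ge0$ and the other rows have slack. Finally,
\[
\hat h(x+\lambda y_I)\le\hat h(x)+\lambda\hat h(y_I)<\hat h(x),
\]
where the first inequality holds because $\hat h$ is a maximum of linear
functions. Hence $x\notin\hat U$.
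\end{proof}

The form \eqref{eq:ambiguity} was used only to obtain $\delta\to0$, so the proof
applies to any nonempty compact ambiguity sets that shrink to the true
distributions. This covers the likelihood-ratio sets also mentioned in
\cite{HZG}, since a distribution $f\le\kappa\hat p_t$ satisfies
$\|f-\hat p_t\|_\infty\le\kappa-1$. The choice $d_t=0$ gives consistency of the
empirical MSP \cite[Proposition~1]{HZG} as a special case.

\section{Finite-Sample Property}\label{sec:finite}

This section is not needed for Theorem~\ref{thm:main}. It records what follows
from the absence of $b$ in \eqref{eq:direction}. The robust subproblem at a node
$v$ is to minimize $\hat h_v$ over the subtree at $v$, given feasible earlier
decisions. The true subproblem is defined in the same way.

\begin{proposition}\label{prop:finite}
Under Assumption~\ref{assump}, there is a number $\delta_0>0$, depending only on
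the matrices, the costs, and the true distributions, with the following property.
If $\delta<\delta_0$, then at every node and for all feasible earlier decisions,
every solution of the robust subproblem solves the true subproblem. If
$d_t\le\delta_0/2$ for all $t$ and all samples of the given sizes, this
conclusion holds with probability at least
\[
1-2R\sum_{t=2}^T\exp(-N_t\delta_0^2/2).
\]
\end{proposition}

\begin{proof}
Each subproblem has the form \eqref{eq:nested}, and the earlier decisions enter
only its right-hand side. Its true cost vector $g^*$ and its directions $y_I$
therefore depend neither on those decisions nor on $b$, and \eqref{eq:close}
holds for it with the same $K$. Choose $\delta_0>0$ such that
$g^*y_I+K\delta_0\|y_I\|<0$ for the finitely many nodes and directions. If
$\delta<\delta_0$, the last paragraph of the proof of Theorem~\ref{thm:main}
applies to every subproblem.

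If $d_t\le\delta_0/2$ for all $t$ and $\delta\ge\delta_0$, then
$|\hat p_t^r-p_t^r|\ge\delta_0/2$ for some $t$ and $r$. Hoeffding's inequality
\cite{Hoeffding} states that the mean of $n$ i.i.d.\ variables in $[0,1]$ differs
from its expectation by at least $a>0$ with probability at most $2e^{-2na^2}$. A
union bound over $t$ and $r$ finishes the proof.
\end{proof}

One may prefer to call a policy optimal only if it attains every inner minimum in
\eqref{eq:nested}, even at nodes of probability zero. By the induction in
Proposition~\ref{prop:tree}, this means that the policy solves the subproblem at
every node. Proposition~\ref{prop:finite} shows that Theorem~\ref{thm:main} also
holds when $U$ and $\hat U$ are defined in this way.

\section{Hydrothermal Scheduling Example}\label{sec:example}

We use a two-stage instance to show the limits of these statements. The load is
one unit in each stage, and the reservoir initially holds one unit. Thermal energy
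costs $1$ in the first stage and $2$ in the second. The second-stage inflow is $0$
with probability $p\in(0,1)$ and $1$ otherwise. Let $s$ be the water stored, which
equals the first-stage thermal output, and let $\theta_0,\theta_1$ be the
second-stage thermal outputs for the two inflows. The true problem is
\[
\min\big\{s+2p\,\theta_0+2(1-p)\,\theta_1:\ \ s+\theta_0\ge1,\ \
s,\theta_0,\theta_1\in[0,1]\big\}.
\]
Suppose that the ambiguity interval $[\hat p-d,\hat p+d]$ lies in $(0,1)$, as it
eventually does, and put $\bar p=\hat p+d$. Every solution of either problem has
$\theta_0=1-s$ and $\theta_1=0$. The true and robust objectives thus reduce to
\[
s+2p(1-s)\qquad\text{and}\qquad s+2\bar p(1-s).
\]

If $p=1/2$, every $s\in[0,1]$ is optimal for the true problem. The robust solution
is a single endpoint whenever $\bar p\ne1/2$, which is always so for irrational
$d$. The inclusion $\hat U\subseteq U$ can therefore be strict for all large $N$,
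and convergence in the Hausdorff distance can fail.

If $p<1/2$, the true solution is $s=0$, and $\hat U\subseteq U$ holds exactly when
$\bar p<1/2$. Letting $p$ approach $1/2$ shows that $\delta_0$ must depend on the
true distribution. When $\bar p<1/2$, we also have $\hat z-z=2(\bar p-p)$, so the
error in the value can be of order $\delta$ even though the policy is exactly
optimal.

\section{Conclusion}\label{sec:conclusion}

We have proved the consistency theorem of Huang, Zhou, and Guan from two facts:
the node probabilities converge, and a polyhedron has finitely many patterns of
tight constraints. The same argument shows that robust optimal policies are
eventually optimal for the true problem at every node, with a failure probability
that decays exponentially in the sample sizes once the tolerances are small. It
relies on the finite sample spaces and the linear structure of their model, and we
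make no claim beyond that setting.

\end{document}
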